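# An Exact Trade-off Between Samples and Model Cost in Probabilistic Symmetrization

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic symmetrization makes an arbitrary base model equivariant by averaging it over $N$ random, input-dependent transformations. Its two extremes are group averaging and canonicalization, and all three are universal. We show that on sparse graphs their costs are polynomially far apart, and we determine the optimal trade-off. Consider one message passing layer on a random $d$-regular graph with $n$ nodes, where $d\ge4$ is even. Suppose the base model inspects $n^\alpha$ entries of the relabeled adjacency matrix, with $1\le\alpha<2$. Over all such models and all equivariant distributions, the least relative squared error converges to
$$\frac{1-\kappa}{1+(N-1)\kappa},\qquad \kappa=\min\Big\{1,\frac{2}{d(2-\alpha)}\Big\}.$$
Probabilistic symmetrization therefore reaches any fixed accuracy with $O(n)$ inspections in total. Canonicalization needs $n^{2-2/d-o(1)}$ for vanishing error, however powerful the canonicalizer, and group averaging needs $\Omega(n^2)$. The same law governs edge reconstruction through a linear readout of dimension $n^\alpha$. The optimum is approached by distributions that use a bounded number of message passing rounds on noise. Such distributions also approximate every bounded local function on all bounded-degree graphs at linear cost.

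## 1 Introduction

Symmetrization allows a general-purpose model to be used on data with a group symmetry. In the probabilistic form introduced by Kim et al. [1], one draws group elements from an equivariant distribution and averages a base function $f$ over them:
$$\hat\phi_N(\mathbf x)=\frac1N\sum_{i=1}^N g_i\cdot f(g_i^{-1}\cdot\mathbf x),\qquad g_1,\dots,g_N\overset{\text{iid}}{\sim}p(g\,|\,\mathbf x).\tag{1}$$
A uniform $p$ gives group averaging [2, 3], and a deterministic choice gives canonicalization [5]. Kim et al. report a graph task on which both extremes fail and a learned distribution succeeds. They suggest that adapting $p$ to the input reduces the number of samples, and that keeping $p$ random is itself useful.

Universality cannot account for these effects, because it holds for every equivariant $p$. If $f$ is unrestricted, it can equal the target and $p$ is irrelevant. This leads us to a quantitative question: **for a base model of a given cost and $N$ samples, what accuracy can the best symmetrization reach?**

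We answer this question for permutations of sparse graphs. The main idea is to treat a node ordering as a message of about $n\log n$ bits. Moving one edge into a region of $n^\alpha$ matrix entries uses about $(2-\alpha)\log n$ of these bits. One ordering can therefore show the base model about $n/(2-\alpha)$ of the $dn/2$ edges. A canonicalizer never shows it the others. A suitable random ordering shows a different part of the graph in each sample, and a uniform ordering shows almost nothing.

We prove that this accounting is exact. The lower bound allows the symmetrizer unlimited computation, so it may even compute the answer and try to encode it in the ordering. The upper bound uses a local sampler and a linear base model. Table 1 lists the consequences.

*Table 1: Cost per pass needed for a small fixed risk $\delta$ on random $d$-regular graphs.*

| method | passes | message passing: entries inspected | edge reconstruction: output dimension |
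|---|---|---|---|
| Group averaging | any fixed $N$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| Canonicalization | $1$ | $n^{2-\frac{2}{(1-\delta)d}+o(1)}$ | $n^{2-\frac{2}{(1-\delta)d}+o(1)}$ |
| Weighted frames | $N<(1-\delta)d/2$ | $\ge n^{2-\frac{2N}{(1-\delta)d}-o(1)}$ | $\ge n^{2-\frac{2N}{(1-\delta)d}-o(1)}$ |
| Probabilistic symmetrization | $\lceil d/(2\delta)\rceil$ | $\le n-1$ | $1$ |

## 2 The Cost of Symmetrization

Section 2.1 states the trade-off. Sections 2.2 and 2.3 describe the distribution and base function that attain it, and Section 2.4 compares it with earlier results. Proofs are collected in Appendix A.1.

**Problem Setup** An input $\mathbf x=(\mathbf A,\mathbf H)$ consists of an adjacency matrix and node features. The group $\mathrm S_n$ acts by relabeling, so node $g(i)$ occupies position $i$ in $g^{-1}\cdot\mathbf x$. A distribution is equivariant if $p(g'g\,|\,g'\cdot\mathbf x)=p(g\,|\,\mathbf x)$ for all $g,g',\mathbf x$.

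Throughout this section, $d=2a\ge4$ is a fixed even number. The graph is uniformly random among simple $d$-regular graphs on $[n]$, with edge set $E$ of size $m=an$. We study two equivariant targets $\mathbf y$, each with its own measure of cost.

**(1) Message passing.** The target is $\mathbf y=\mathbf A\mathbf H$. The matrix $\mathbf H\in\{\pm c^{-1/2}\}^{n\times c}$ is uniform and independent of $\mathbf A$, with $c=\lceil\log^2n\rceil$. The *cost* of $f$ is the largest number of adjacency entries it inspects. It may choose them adaptively, read all features, and compute without restriction. In particular, a feed-forward network with $r$ connections has cost at most $r$, whatever its depth and activations.

**(2) Edge reconstruction.** The target is $\mathbf y=\mathbf A$, viewed as a vector indexed by unordered pairs. The *cost* of $f$ is the dimension of the span of its outputs. Any model that ends in an affine readout from $r$ numbers has cost at most $r+1$. This includes the detokenized vision transformer of [1]. Our lower bounds for this task use only the output space, so they also hold when $\mathbf A$ is predicted from some other input.

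The *risk* of an estimator $\hat\phi$ is $\mathbb E\|\hat\phi-\mathbf y\|^2/\mathbb E\|\mathbf y\|^2$, with Euclidean norms. We fix $\alpha\in[1,2)$ for message passing and $\alpha\in[0,2)$ for edge reconstruction, and put
$$\lambda=\frac1{2-\max\{\alpha,1\}},\qquad \kappa=\min\{1,\lambda/a\}.\tag{2}$$

### 2.1 Trade-off Between Samples and Cost

**Theorem 1.** *Fix $N\ge1$. For either task, the least risk of Eq. (1), over all equivariant $p$ and all $f$ of cost at most $n^\alpha$, converges as $n\to\infty$ to*
$$\frac{1-\kappa}{1+(N-1)\kappa}.\tag{3}$$
*The lower bound also holds for cost $n^{\alpha+o(1)}$ and for non-equivariant $p$. The limit can be approached arbitrarily closely with the local distributions of Section 2.2.*

*Proof.* See Appendix A.1.4. ∎

For $\alpha\le1$, the limit is $(d-2)/(d-2+2N)$. Increasing $N$ drives this to zero. Multiplying the cost by a polylogarithmic factor does not improve it.

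The next result drops independence. An *$N$-pass scheme* outputs $\sum_{i=1}^N w_i\,g_i\cdot f(g_i^{-1}\cdot\mathbf x)$, where the real weights and the group elements have any joint distribution given $\mathbf x$. This covers canonicalization, as well as frames [4] and weighted frames [6] with at most $N$ elements.

**Theorem 2.** *Fix $N\ge1$. For either task, every $N$-pass scheme with a base function of cost at most $n^{\alpha+o(1)}$ has risk at least $1-N\kappa-o(1)$. If $\lambda$ is an integer and $N\lambda\le a$, this bound can be approached arbitrarily closely by jointly equivariant samples at cost $O(n^\alpha\log n)$.*

*Proof.* See Appendix A.1.4. ∎

Thus, for $N<d/2$, vanishing risk requires cost $n^{2-2N/d-o(1)}$. A distribution supported on fewer than $d/2$ orderings per input cannot achieve it at near-linear cost, however often it is sampled. The uniform distribution fails as well.

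**Theorem 3.** *Let $p$ be uniform and let $f$ have cost at most $r$, where $r\ge n$ in the case of message passing. For large $n$ and every $N$, the risk of Eq. (1) is at least $1-CNr/n^2-C/n$, where $C$ depends only on $d$.*

*Proof.* See Appendix A.1.5. ∎

We take $c\gg\log n$ so that the ordering is too short to hold the numerical answer. If the symmetrizer ignores features, the lower bounds in Theorems 1 and 2 already hold for one channel. Indeed, a one-channel scheme could be applied to all $c$ channels, with the same risk and at most $c$ times the cost.

### 2.2 Equivariant Distribution $p$

Each node receives independent uniform noise, which we split into as many independent variables as needed. We also allow one random variable shared by all nodes. In a *local rule*, each node computes its output from the shared variable and its noise-labeled neighborhood, whose radius does not depend on $n$. A bounded number of message passing rounds can implement such a rule [10].

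We call $p$ *local* if a local rule gives every node a key, and positions are then assigned from the keys alone by sorting or filling buckets. Relabeling the graph and the noise together relabels the ordering. Hence local distributions are equivariant, as in Theorem 3 of [1].

A *mask* $M$ is a set of pairs of positions. The ordering $g$ *exposes* a pair $e$ if $e\in gM$. Write $\pi_e=\Pr(e\in gM\mid\mathbf A)$.

**Proposition 1.** *Let $\lambda\in[1,a]$ be rational and let $\delta>0$. For large $n$, there are a mask with $|M|=O(n^{2-1/\lambda}\log n)$ and a local distribution $p(g\,|\,\mathbf A)$ such that*
$$\mathbb E\sum_{e\in E}(\lambda/a-\pi_e)_+\le\delta n.$$
*For $\lambda=1$, one can take $M=\{\{i,i+1\}:1\le i<n\}$.*

*Proof.* The construction follows, and its analysis is in Appendix A.1.2. ∎

**Path Systems** A local rule first splits all but a small fraction of $E$ into $F_1,\dots,F_a$. Each $F_j$ is a union of node-disjoint directed paths of bounded length, with single nodes counted as paths (Lemma 3). We then permute the indices $1,\dots,a$ uniformly, using the shared variable.

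**The Case $\lambda=1$** List the paths of $F_1$ consecutively, in order of the noise at their first nodes. This is an argsort of local keys, and it exposes every edge of $F_1$.

**The Case $\lambda>1$** Write $\lambda=K/b$ with integers $K>b$. Each node receives a word of $K$ digits from an alphabet of size $q=\lfloor(n/\log n)^{1/K}\rfloor$. Reserve $\lfloor n/q^K\rfloor$ positions for each word. The mask consists of the pairs of reserved positions whose words agree in at least $b$ digits. This form of mask comes from universal graphs [12, 13]. We choose the words and positions as follows, with a small constant $\xi$ and a large constant $T$.

1. On each path $v_0,v_1,\dots$ of $F_1$, give the *slot* $(v_i,t)$ the number $iK+t$, for $0\le t<K$. Cut the integers into *chunks* of $b$ consecutive numbers, with a uniform offset modulo $b$.
2. Assign the chunk containing the last slot of $v_i$ to the edge $v_iv_{i+1}$. Call a chunk *spare* if it lies within the first $K-1$ slots of one node. Assign the $j$-th spare chunk of a node to its outgoing edge in $F_{j+1}$. Skip any assignment whose edge does not exist.
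3. If $(u,t)$ lies in a chunk assigned to the edge $uv$, draw a pointer $u\to v$ for digit $t$. Delete each pointer independently with probability $\xi$.
4. For each $t$, follow the remaining pointers from $u$. If at most $T$ nodes are reached, counting $u$, the *$t$-root* of $u$ is the node of least noise on the terminal cycle, where a sink counts as a cycle. Otherwise the $t$-root is $u$.
5. Every slot draws an independent uniform symbol. Digit $t$ of $u$ is the symbol drawn by slot $t$ of its $t$-root.
6. In order of noise, place nodes in the positions reserved for their words while there is room. The other nodes fill the vacant positions, also in order of noise.

The chunks let consecutive nodes pool their digits. This is what allows non-integer $\lambda$.

### 2.3 Base Function $f$

Identify $M$ with its indicator matrix, and let $\sigma=N/(1+(N-1)\kappa)$. For the two tasks we use
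$$f(\mathbf A,\mathbf H)=\sigma(\mathbf A\odot M)\mathbf H\qquad\text{and}\qquad f(\mathbf A)=\sigma\,\mathbf A\odot M.\tag{4}$$
For edge reconstruction with $\alpha\le1$, we use the constant function $f=\sigma M$, whose cost is $1$. The next proposition shows that more elaborate base functions cannot extract more from an ordering.

**Proposition 2.** *Fix $k\ge1$ and $\delta>0$, and let $f$ have cost at most $n^{\alpha+o(1)}$. For either task, the following holds with probability $1-o(1)$. For all $g_1,\dots,g_k\in\mathrm S_n$, every linear combination $\mathbf Y$ of the vectors $g_i\cdot f(g_i^{-1}\cdot\mathbf x)$ satisfies*
$$\langle\mathbf Y,\mathbf y\rangle^2\le(k\lambda/a+\delta)\,\|\mathbf Y\|^2\|\mathbf y\|^2 .$$

*Proof.* See Appendix A.1.3. ∎

For $N=1$, the value in Theorem 1 is also attained by deterministic canonicalization: send each input to a fixed point of its orbit at which the error of $f$ is least.

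### 2.4 Relation to Earlier Results

Dym, Lawrence and Siegel [6] show that weighted frames can preserve continuity when canonicalization cannot. That obstruction does not limit mean-square accuracy. Our bounds do, and they assume no continuity. The comparisons in [7, 8] concern generalization. Tahmasebi and Weber [9] bound the number of uniform samples needed to approximate the group average of a given model, relative to its fluctuation on the orbit. We optimize over the model and the distribution together, and measure error against the target.

The closest mathematics concerns *universal graphs*. A graph containing every $n$-node graph of maximum degree $d$ needs $\Omega(n^{2-2/d})$ edges, by counting relabelings [11], and this order is attained [12]. Alon et al. [13] extend the construction to rational densities. These results correspond to one pass, a fixed mask and zero error. The exponent $2-2/d$ and the idea of counting relabelings are due to that literature. We add the full error curve for every $N$, lower bounds for adaptive models and arbitrary output subspaces, and a local sampler that exposes edges evenly.

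## 3 General Graphs and Tasks

### 3.1 Local Functions at Linear Cost

Call $\psi$ *$R$-local* if $\psi(\mathbf x)_u$ is a function $\Psi$ of the isomorphism type of the rooted induced radius-$R$ ball at $u$, including its features. This covers $R$-layer message passing networks. It also covers functions that they cannot compute, such as triangle counts.

**Theorem 4.** *Fix $d$ and $R$, and let $Q=1+d+\dots+d^{2R}$. There is a local distribution $p(g\,|\,\mathbf A)$ with the following property. For every $R$-local $\psi$ with $\|\Psi\|\le1$, there is a base function that applies one map, independent of $n$, to each diagonal $Q\times Q$ patch and its features, and satisfies*
$$\frac1n\,\mathbb E\|\hat\phi_N(\mathbf x)-\psi(\mathbf x)\|^2\le\frac{2Q}{N}+\frac{C_{d,R}}{\sqrt n}$$
*on every input of maximum degree at most $d$.*

*Proof.* See Appendix A.1.6. ∎

The distribution depends on neither the task nor the features, and the base function inspects at most $Qn$ entries.

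### 3.2 Readouts of Bounded Dimension

We next determine when a readout of fixed dimension can serve graphs of all sizes. A method *reconstructs* a class $\mathcal C$ if for every $\delta>0$ there is an $r$ with this property: for each $n$, some instance of the method with output dimension at most $r$ has $\mathbb E\|\hat\phi-\mathbf A\|^2\le\delta n$ on all $n$-node graphs in $\mathcal C$.

A class is *hyperfinite* if for every $\delta>0$ there is a $K$ such that each $n$-node member can be cut into components of at most $K$ nodes by deleting at most $\delta n$ edges. Bounded-degree planar graphs are hyperfinite, and expander families are not.

**Theorem 5.** *Let $\mathcal C$ be a class of graphs of maximum degree at most $d$, closed under disjoint unions. One-pass schemes reconstruct $\mathcal C$ if and only if $\mathcal C$ is hyperfinite. Probabilistic symmetrization always reconstructs $\mathcal C$, using a local distribution and $N=\lceil4d^2/\delta\rceil$ samples.*

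*Proof.* See Appendix A.1.7. ∎

## 4 Conclusion

We determined the optimal error of symmetrization on random regular graphs as a function of the number of samples and the cost of the base model. For message passing, high accuracy costs about $n^2$ with uniform orderings, $n^{2-2/d}$ with one ordering, and $n$ with input-dependent random orderings. Adapting the distribution and keeping it random thus each give a polynomial saving. Appendix A.3 describes the scope of these results.

## A Appendix

### A.1 Proofs

Write $\mathbf h_u$ for the rows of $\mathbf H$. They are unit vectors, and $\mathbb E\langle\mathbf h_u,\mathbf h_v\rangle=0$ for $u\ne v$. For message passing, this gives $\mathbb E\|\mathbf y\|^2=dn$. In both tasks, $\|\mathbf y\|^2\le d\,\mathbb E\|\mathbf y\|^2$ always. An event of probability $o(1)$ therefore carries an $o(1)$ share of $\mathbb E\|\mathbf y\|^2$.

#### A.1.1 Preliminary Lemmas

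There are constants $C_0,C_1$ depending on $d$ such that, for large $n$, every set $F$ of $t$ pairs satisfies
$$\Pr(F\subseteq E)\le C_0(C_1/n)^t.\tag{5}$$
To see this, assume $t\le m$ and use the configuration model. It contains $F$ with probability at most
$$\frac{d^{2t}}{\prod_{i=0}^{t-1}(2m-2i-1)}\le\frac{d^{2t}}{\prod_{i=0}^{t-1}(m-i)}\le\Big(\frac{\mathrm e\,d^2}{m}\Big)^t .$$
The configuration model is simple with probability bounded away from zero, and is uniform conditional on being simple [14]. This proves (5).

A *search* is a deterministic procedure that adaptively asks whether pairs belong to $E$. We assume that it never repeats a question.

**Lemma 1.** *A search with at most $r$ questions finds at least $t$ edges with probability at most $C_0(\mathrm eC_1r/(tn))^t$. Consequently, fix $k,\tau>0$ and $\lambda\ge1$, and consider at most $n^{kn+o(n)}$ searches with $r\le n^{2-1/\lambda+o(1)}$. With probability $1-o(1)$, none finds more than $(k\lambda+\tau)n$ edges.*

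*Proof.* The times of the first $t$ positive answers determine all answers up to the last of these times. They therefore determine $t$ pairs that must be edges. There are at most $\binom rt\le(\mathrm er/t)^t$ choices of times, so (5) gives the first claim. For $t=\lceil(k\lambda+\tau)n\rceil$, the bound is at most $n^{-kn-\tau n/\lambda+o(n)}$. A union bound gives the second claim. ∎

**Lemma 2.** *Let $\mathbf Y$ be one term of Eq. (1), and let $0<\vartheta\le1$. If $(\mathbb E\langle\mathbf Y,\mathbf y\rangle)^2\le\vartheta\,\mathbb E\|\mathbf Y\|^2\,\mathbb E\|\mathbf y\|^2$, then the risk is at least*
$$\frac{1-\vartheta}{1+(N-1)\vartheta}\ge1-N\vartheta .$$

*Proof.* Scale so that $\mathbb E\|\mathbf y\|^2=1$. Put $\bar{\mathbf Y}=\mathbb E[\mathbf Y|\mathbf x]$ and $s=\mathbb E\langle\mathbf Y,\mathbf y\rangle=\mathbb E\langle\bar{\mathbf Y},\mathbf y\rangle$. Then $\mathbb E\|\bar{\mathbf Y}\|^2\ge s^2$ and $\mathbb E\|\mathbf Y\|^2\ge s^2/\vartheta$. By conditional independence, the risk equals
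$$1-2s+\Big(1-\frac1N\Big)\mathbb E\|\bar{\mathbf Y}\|^2+\frac1N\mathbb E\|\mathbf Y\|^2\ \ge\ 1-2s+s^2\,\frac{1+(N-1)\vartheta}{N\vartheta}.$$
Minimizing over $s$ proves the lemma. ∎

#### A.1.2 Proof of Proposition 1 (Section 2.2)

We use two known facts.

- For all $d$ and $\xi>0$, a local rule finds, in every graph of maximum degree at most $d$, a matching whose expected size is within $\xi n$ of the maximum [15, 16].
- Every graph has a maximum fractional matching that consists of node-disjoint edges of weight $1$ and odd cycles of weight $1/2$ [17].

**Lemma 3.** *For every $\delta>0$, a local rule finds disjoint sets $F_1,\dots,F_a\subseteq E$, each a union of node-disjoint directed paths of bounded length, such that $\mathbb E|E\setminus\bigcup_jF_j|\le\delta n$ for large $n$.*

*Proof.* Fix a small $\xi>0$. Constants in $O(\xi n)$ depend only on $d$. By (5), the expected number of cycles of length at most $L$ is bounded for each fixed $L$. A family of node-disjoint cycles contains at most $n/L$ longer ones. Hence the largest such family has expected size $o(n)$.

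We construct subgraphs $G_j$ for $j=d,d-1,\dots,1$, each with maximum degree at most $j$ and with $\mathbb E|G_j|\ge jn/2-O(\xi n)$. Start with $G_d=E$.

Weight $1/j$ on every edge of $G_j$ is a fractional matching. Rounding a maximum fractional matching loses $1/2$ per odd cycle. So the maximum matching of $G_j$ has expected size at least $n/2-O(\xi n)$. A local rule then finds a matching $D_j$ that leaves $O(\xi n)$ nodes unmatched in expectation. Delete $D_j$ and all edges at unmatched nodes to obtain $G_{j-1}$, which has both required properties. Altogether, the disjoint matchings $D_1,\dots,D_d$ miss $O(\xi n)$ edges in expectation.

Each $D_{2j-1}\cup D_{2j}$ consists of paths and cycles. Delete its edges independently with probability $\xi$. Then delete the edges of every component that is a cycle or has more than $L$ nodes, and call the result $F_j$. An edge lies in a component of more than $L$ nodes with probability at most $L(1-\xi)^L$, which is at most $\xi$ for large $L$. Short cycles account for $O(1)$ edges in expectation. Direct each path away from its endpoint of smaller noise. The expected total loss is $O(\xi n)$, so a small $\xi$ suffices. ∎

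*Proof of Proposition 1.* For $\lambda=1$, an edge of $\bigcup_jF_j$ belongs to $F_1$ with probability $1/a$ after the indices are permuted. The claim follows from Lemma 3.

Let $\lambda=K/b>1$. A position is paired with at most $\binom Kb n/q^b$ others, so $|M|=O(n^{2-1/\lambda}\log n)$.

*Assignment.* Since $b<K$, a chunk contains at most one last slot, and its $b$ slots have distinct digits. Every slot of an assigned chunk belongs to an endpoint of the assigned edge. Each node therefore has at most one pointer per digit, and each assigned edge carries pointers for $b$ distinct digits.

A spare chunk of $u$ can start at any of $K-b$ consecutive slots. Thus their number $J(u)$ has mean $(K-b)/b=\lambda-1$ over the offset, and $J(u)\le\lceil\lambda-1\rceil\le a-1$.

Fix the path systems before their indices are permuted, and fix one of their edges, with tail $u$. With probability $1/a$, its system receives index $1$ and the edge is assigned. Otherwise, given the first system and the offset, its index $j$ is uniform on $\{2,\dots,a\}$. It is then assigned exactly when $j-1\le J(u)$. The total probability is
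$$\frac1a+\Big(1-\frac1a\Big)\frac{\lambda-1}{a-1}=\frac\lambda a .$$

*Agreement.* Suppose that a pointer $u\to v$ for digit $t$ survives and that $u$ reaches at most $T$ nodes. Then $u$ and $v$ have the same $t$-root. Reaching more than $T$ nodes requires $T$ specified pointers to survive. So the endpoints of an assigned edge agree in at least $b$ digits, except with probability at most $b(\xi+(1-\xi)^T)$.

*Overflow.* Condition on the graph and the roots. Each node's word is uniform. Nodes at distance greater than $2T$ share no root, so their words are independent. The number of nodes with a given word therefore has mean $\beta=n/q^K\ge\log n$ and variance $O(\beta)$. Its expected excess over $\lfloor\beta\rfloor$ is $O(\sqrt\beta)$. Summing over the $n/\beta$ words, $o(n)$ nodes overflow in expectation. They meet $o(n)$ edges.

An assigned edge is exposed if its endpoints agree in $b$ digits and neither overflows. Therefore
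$$\mathbb E\sum_{e\in E}(\lambda/a-\pi_e)_+\le\mathbb E\Big|E\setminus\bigcup_jF_j\Big|+mb\big(\xi+(1-\xi)^T\big)+o(n).$$
Apply Lemma 3 with $\delta/2$, then choose $\xi$ small and $T$ large. ∎

#### A.1.3 Proof of Proposition 2 (Section 2.3)

Fix a small $\tau>0$. For each task, we turn an accurate output into a search that finds many edges.

**Message Passing** By Hoeffding's inequality, with probability $1-o(1)$ we have
$$|\langle\mathbf h_u,\mathbf h_v\rangle|\le\mu:=3/\sqrt{\log n}\qquad\text{for all }u\ne v.$$
Fix such an $\mathbf H$. This does not change the distribution of $E$.

Given $g_1,\dots,g_k$, let $\Pi_u$ be the orthogonal projection onto the span of the $u$-th rows of the $k$ matrices $g_i\cdot f(g_i^{-1}\cdot\mathbf x)$. Put
$$T_u=\{v:\|\Pi_u\mathbf h_v\|>\tau\}.$$
For any set $S$ of at most $1/\mu$ nodes, the Gram matrix of $(\mathbf h_v)_{v\in S}$ has operator norm at most $2$. Since $\Pi_u$ has rank at most $k$, we get $\sum_{v\in S}\|\Pi_u\mathbf h_v\|^2\le2k$. For large $n$, this rules out a subset of $T_u$ of size $\lfloor2k/\tau^2\rfloor+1$. Hence $|T_u|\le2k/\tau^2$.

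To each tuple $(g_1,\dots,g_k)$, associate the search that runs $f$ on the $k$ relabeled inputs and then asks about all pairs $uv$ with $v\in T_u\setminus\{u\}$. There are at most $n^{kn}$ such searches, each with at most $n^{\alpha+o(1)}$ questions. Let $j_u$ be the number of neighbors of $u$ in $T_u$. By Lemma 1, with probability $1-o(1)$, every tuple satisfies $\sum_uj_u\le2(k\lambda+\tau)n$.

Split $\mathbf y_u=\sum_{v\sim u}\mathbf h_v$ according to membership in $T_u$. This gives $\|\Pi_u\mathbf y_u\|\le\sqrt{j_u(1+d\mu)}+d\tau$. Since $\mathbf Y_u=\Pi_u\mathbf Y_u$,
$$|\langle\mathbf Y,\mathbf y\rangle|\le\|\mathbf Y\|\Big(\sum_u\|\Pi_u\mathbf y_u\|^2\Big)^{1/2}\le\|\mathbf Y\|\sqrt n\,\Big(\sqrt{2(k\lambda+\tau)(1+d\mu)}+d\tau\Big).$$
Also $\|\mathbf y\|^2\ge dn(1-d\mu)$. Since $\mu\to0$ and $2k\lambda/d=k\lambda/a$, a sufficiently small $\tau$ proves the claim.

**Edge Reconstruction** Let $V$ be the span of the outputs of $f$, with dimension $r$. Given $g_1,\dots,g_k$, let $\Pi$ be the orthogonal projection onto $g_1V+\dots+g_kV$. Then $|\langle\mathbf Y,\mathbf A\rangle|\le\|\mathbf Y\|\|\Pi\mathbf A\|$, so it suffices to bound $\|\Pi\mathbf A\|^2$.

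Call a pair $e$ *heavy* if $\Pi_{ee}>1/\log n$, and let $W$ be the set of heavy pairs. Since $\operatorname{tr}\Pi\le kr$, we have $|W|\le kr\log n$. The contribution of the other edges has a short approximate description, which we obtain by Maurey's sampling method [18]. Put $\ell=\lceil m/\sqrt{\log n}\rceil$, and for pairs $e_1,\dots,e_\ell$ define
$$\mathbf z=\Pi\Big(\mathbf 1_{E\cap W}+\frac m\ell\sum_{i:\,e_i\notin W}\mathbf 1_{e_i}\Big).$$
If the $e_i$ are independent uniform edges of $E$, then $\mathbf z$ has mean $\Pi\mathbf A$. Since $\|\Pi\mathbf 1_e\|^2=\Pi_{ee}$, its variance is at most $m^2/(\ell\log n)$. So for every graph and every tuple of orderings, some list $e_1,\dots,e_\ell$ satisfies
$$\|\mathbf z-\Pi\mathbf A\|^2\le m/\sqrt{\log n}.\tag{6}$$

To each choice of $(g_1,\dots,g_k,e_1,\dots,e_\ell)$, associate the following search. It asks about all of $W$ and computes $\mathbf z$. It then asks about the $\lceil4m/\tau^2\rceil$ pairs with the largest values $z_e$. There are at most $n^{kn+2\ell}=n^{kn+o(n)}$ searches, each with at most $n^{2-1/\lambda+o(1)}$ questions. By Lemma 1, with probability $1-o(1)$, none finds more than $(k\lambda+\tau)n$ edges.

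On this event, fix any tuple of orderings and a list satisfying (6). Then $\|\mathbf z\|\le2\sqrt m$, so the search asks about every pair with $z_e>\tau$. Because $\mathbf z=\Pi\mathbf z$,
$$\|\Pi\mathbf A\|^2=2\langle\mathbf z,\mathbf A\rangle-\|\mathbf z\|^2+\|\mathbf z-\Pi\mathbf A\|^2\le\sum_{e\in E}(2z_e-z_e^2)+o(n).$$
Each summand is at most $1$, and is at most $2\tau$ if $z_e\le\tau$. Hence
$$\|\Pi\mathbf A\|^2\le(k\lambda+\tau)n+2\tau m+o(n).$$
Divide by $\|\mathbf A\|^2=an$ and take $\tau$ small. ∎

#### A.1.4 Proofs of Theorems 1 and 2 (Section 2.1)

**Lower Bounds** Both bounds are trivial if $\kappa=1$, so let $\kappa=\lambda/a<1$.

For Theorem 1, apply Proposition 2 with $k=1$. Using Cauchy–Schwarz on its event and on the complement gives
$$|\mathbb E\langle\mathbf Y,\mathbf y\rangle|\le\big(\sqrt{\kappa+\delta}+o(1)\big)\big(\mathbb E\|\mathbf Y\|^2\,\mathbb E\|\mathbf y\|^2\big)^{1/2}.$$
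Now apply Lemma 2 and let $\delta\to0$.

For Theorem 2, apply Proposition 2 with $k=N$. On its event, every possible output satisfies $\|\mathbf Y-\mathbf y\|^2\ge(1-N\kappa-\delta)\|\mathbf y\|^2$. Take expectations and let $\delta\to0$.

**Upper Bound in Theorem 1** If $\alpha>1$, replace $\lambda$ by a rational number in $(1,\min\{\lambda,a\})$ close to the right endpoint, and replace $\kappa$ by the corresponding $\lambda/a$. This changes (3) arbitrarily little, and makes $|M|\le n^\alpha$ for large $n$. If $\alpha\le1$, keep $\lambda=1$.

Use Proposition 1 and the base functions (4). Let $S_i=E\cap g_iM$ and
$$\mathbf B=\frac\sigma N\sum_{i=1}^N\mathbf 1_{S_i}-\mathbf A.$$
The error is $\mathbf B$ for reconstruction, and $\mathbf B\mathbf H$ for message passing, where we view $\mathbf B$ as a symmetric matrix. Since $\mathbf B$ is independent of $\mathbf H$, both risks equal $\mathbb E\|\mathbf B\|^2/m$, with the norm taken over unordered pairs. Moreover,
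$$\mathbb E\|\mathbf B\|^2=\mathbb E\sum_{e\in E}\Lambda(\pi_e),\qquad \Lambda(\pi)=(1-\sigma\pi)^2+\frac{\sigma^2}{N}\pi(1-\pi).$$

Lemma 1, applied to the $n!$ searches that ask about $gM$, gives
$$\mathbb E\max_g|E\cap gM|\le\lambda n+o(n).\tag{7}$$
Thus $\mathbb E\sum_{e\in E}(\pi_e-\kappa)\le o(n)$. Together with Proposition 1, this yields
$$\mathbb E\sum_{e\in E}|\pi_e-\kappa|\le2\delta n+o(n).$$
The polynomial $\Lambda$ is Lipschitz on $[0,1]$, so the risk is at most $\Lambda(\kappa)+O(\delta)+o(1)$. Substituting $\sigma=N/(1+(N-1)\kappa)$ shows that $\Lambda(\kappa)$ equals (3).

For the constant base function, $S_i=g_iM$ may also contain non-edges. Here $|M|<n=m/a$. Given $\mathbf A$, the additional squared error is at most
$$\sigma^2\sum_{e\notin E}\pi_e\le\sigma^2\sum_{e\in E}(1/a-\pi_e),$$
whose expectation is at most $\sigma^2\delta n$. Letting $\delta\to0$ completes the proof. ∎

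**Upper Bound in Theorem 2** Compute the path systems once, and let $E_i=F_{(i-1)\lambda+1}\cup\dots\cup F_{i\lambda}$. Build $g_i$ as in Section 2.2 from these $\lambda$ systems alone, taking $K=\lambda$ and $b=1$ if $\lambda>1$. In that case every edge of $E_i$ is assigned a chunk, and for $\lambda=1$ every edge of $E_i$ is exposed. With $S_i$ defined as above, Appendix A.1.2 gives $\mathbb E|E_i\setminus S_i|\le\delta n$.

Each $F_j$ has fewer than $n$ edges, so Lemma 3 gives $\mathbb E|E_i|\ge(\lambda-\delta)n$. Also $\mathbb E|S_i|\le\lambda n+o(n)$, by (7) or by $|M|<n$. Hence $\mathbb E|S_i\triangle E_i|\le3\delta n+o(n)$.

Take $\sigma=1$ and all weights equal to $1$. Then $\sum_i\mathbf 1_{S_i}$ is within $O(\sqrt{\delta n})$, in root mean square, of the indicator of the disjoint union $\bigcup_iE_i$. This union misses $m-N\lambda n+O(\delta n)$ edges in expectation. In both tasks, the risk is therefore at most $1-N\kappa+O(\sqrt\delta)$ for large $n$. ∎

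#### A.1.5 Proof of Theorem 3 (Section 2.1)

We bound the parameter $\vartheta$ of Lemma 2. If the bound exceeds $1$, the theorem is trivial.

**Edge Reconstruction** The vectors on pairs with zero row sums form an irreducible representation $U$ of $\mathrm S_n$, namely the Specht module of shape $(n-2,2)$. Its dimension is $D=n(n-3)/2$. Let $P$ be the orthogonal projection onto $U$. It commutes with relabeling, and
$$P\mathbf A=\mathbf A-\tfrac d{n-1}\mathbf 1,\qquad\|P\mathbf A\|^2=m\big(1-\tfrac d{n-1}\big).$$
Let $\Pi$ project onto the span of the outputs of $Pf$. By Schur's lemma, $\mathbb E_g[g\Pi g^{-1}]$ acts on $U$ as the scalar $\operatorname{tr}\Pi/D\le r/D$. Cauchy–Schwarz shows that Lemma 2 applies to the base function $Pf$ and the target $P\mathbf A$ with $\vartheta=r/D$. Projection does not increase the error, so the risk is at least $(1-Nr/D)(1-d/(n-1))$. This gives the claim.

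**Message Passing** The input $g^{-1}\cdot\mathbf x$ has the same law as $\mathbf x$. It therefore suffices to bound the correlation for $\mathbf Y=f(\mathbf x)$.

Condition on $\mathbf H$. By Lemma 1, $f$ finds at least $t$ edges with probability at most $C_02^{-t}$ once $t\ge2\mathrm eC_1r/n$. Since $r\ge n$, it finds $O(r/n)$ edges in expectation. If $s_u$ is the expected number of found edges at $u$, then $\sum_us_u=O(r/n)$.

Let $\mathbf A^{uv}$ be $\mathbf A$ with labels $u$ and $v$ exchanged, and put $\mathbf y_u^v=(\mathbf A^{uv}\mathbf H)_u$. Let $\mathcal D_{uv}$ be the event that the runs of $f$ on $(\mathbf A,\mathbf H)$ and $(\mathbf A^{uv},\mathbf H)$ receive different answers at some step.

The map $\mathbf A\mapsto\mathbf A^{uv}$ preserves the measure and the event $\mathcal D_{uv}$. It exchanges $\mathbf y_u$ with $\mathbf y^v_u$, and it leaves $\mathbf Y$ unchanged outside $\mathcal D_{uv}$. Thus
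$$\mathbb E\langle\mathbf Y_u,\mathbf y_u\rangle=\mathbb E\langle\mathbf Y_u,\mathbf y_u^v\rangle+\mathbb E\big[\langle\mathbf Y_u,\mathbf y_u-\mathbf y_u^v\rangle\mathbf 1_{\mathcal D_{uv}}\big].$$
Average over $v$, sum over $u$, and use $\|\mathbf y_u-\mathbf y_u^v\|\le2d$. This gives
$$|\mathbb E\langle\mathbf Y,\mathbf y\rangle|\le\big(\mathbb E\|\mathbf Y\|^2\big)^{1/2}\left[\Big(\sum_u\mathbb E\Big\|\frac1n\sum_v\mathbf y_u^v\Big\|^2\Big)^{1/2}+2d\Big(\frac1n\sum_{u,v}\Pr(\mathcal D_{uv})\Big)^{1/2}\right].$$

The vector $\frac1n\sum_v\mathbf y_u^v$ is a combination of the rows of $\mathbf H$. Its coefficients lie in $[0,(d+1)/n]$ and depend only on $\mathbf A$. So the first sum is at most $(d+1)^2$.

On $\mathcal D_{uv}$, the first differing answer concerns a pair that meets $\{u,v\}$. Both runs ask about this pair, and it is an edge in one of them. By symmetry, $\Pr(\mathcal D_{uv})\le2(s_u+s_v)$. Hence $\frac1n\sum_{u,v}\Pr(\mathcal D_{uv})=O(r/n)$.

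Since $\mathbb E\|\mathbf y\|^2=dn$, Lemma 2 applies with $\vartheta=O(r/n^2)$. ∎

#### A.1.6 Proof of Theorem 4 (Section 3.1)

Let $B_u$ be the ball of radius $2R$ at $u$, so that $|B_u|\le Q$. If $u$ has the least noise in $B_u$, make it a *center* with probability $|B_u|/Q$. Every node is then a center with probability exactly $1/Q$, and the radius-$R$ balls of distinct centers are disjoint. These decisions are independent at distances greater than $4R$. So the number $Z$ of centers has mean $n/Q$ and variance $O(n)$.

Form $k=\lfloor n/Q\rfloor$ patches of $Q$ consecutive positions. Take up to $k$ centers. Place each at the start of its own patch, followed by the rest of its radius-$R$ ball. Fill the vacant positions with the remaining nodes. All these choices are made in order of noise.

In each patch, the base function computes the radius-$R$ ball of the first node within the patch. It outputs $Q\Psi$ of that ball at the first position, and zero at all other positions. For a placed center, the computed ball is the true ball.

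The ideal estimator $\mathbf Y^*_u=Q\,\psi(\mathbf x)_u\mathbf 1[u\text{ is a center}]$ is unbiased, with variance at most $Q$ per node. The actual sample differs from it in at most $|Z-k|$ rows, by at most $Q$ in norm in each. Since $\mathbb E|Z-k|=O(\sqrt n)$,
$$\mathbb E\|\hat\phi_N-\psi(\mathbf x)\|^2\le2Qn/N+2Q^2\,\mathbb E|Z-k|\le2Qn/N+C_{d,R}\sqrt n .\qquad∎$$

#### A.1.7 Proof of Theorem 5 (Section 3.2)

**Hyperfinite Classes** Delete at most $\delta n$ edges so that all components have at most $K$ nodes. Let $J$ be the number of possible isomorphism types of components with at least one edge. Round the multiplicity of each type down to a multiple of $\lceil\delta n/(JKd)\rceil$, by deleting the edges of surplus components. This removes at most $\delta n$ further edges.

At most $r=(1+JKd/\delta)^J$ isomorphism types of $n$-node graphs can result. Let $V$ be spanned by one labeled copy of each, and let $f$ be the orthogonal projection onto $V$. Choose $g$ uniformly among the orderings that minimize the distance from $g^{-1}\cdot\mathbf A$ to $V$. This choice is equivariant, and the squared error is at most $2\delta n$.

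**Other Classes** If $\mathcal C$ is not hyperfinite, there are $\varepsilon>0$ and graphs $\Gamma_1,\Gamma_2,\ldots\in\mathcal C$, of orders $n_1,n_2,\dots$, with the following property. Cutting $\Gamma_j$ into components of at most $\max_{i<j}n_i$ nodes requires deleting more than $\varepsilon n_j$ edges.

Suppose that one pass reconstructs $\mathcal C$ with $\delta=\varepsilon/16$ and dimension $r$. Choose $J>(1+4\sqrt{d/\varepsilon})^r$ and $n=n_1\cdots n_J$. Let $\mathbf A_j$ consist of $n/n_j$ copies of $\Gamma_j$. Each $\mathbf A_j$ has a relabeling within distance $\sqrt{\delta n}$ of the output space.

For $i<j$, the common edges of these relabelings of $\mathbf A_i$ and $\mathbf A_j$ form components of at most $n_i$ nodes. Hence the two relabelings differ in more than $\varepsilon n$ edges. Their projections to the output space are $J$ points in a ball of radius $\sqrt{dn}$, with pairwise distances greater than $\sqrt{\varepsilon n}/2$. Comparing volumes gives $J\le(1+4\sqrt{d/\varepsilon})^r$, a contradiction.

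**Probabilistic Symmetrization** Give the edges independent noise. Let $k_e\le2d-1$ be the number of edges that meet $e$, including $e$ itself. If $e$ has the least noise among them, keep it with probability $k_e/(2d)$. Each edge is kept with probability $1/(2d)$. The kept edges form a matching whose size $Z$ has variance $O(n)$. Place them first, in consecutive pairs of positions, in order of noise.

Put $\xi=\delta/(32d^2)$. The base function rounds $|E|/(2d)$ down to a multiple $t$ of $\lceil\xi n\rceil$. It outputs $2d$ on the pairs $\{1,2\},\dots,\{2t-1,2t\}$ and zero elsewhere. Its output dimension is at most $1/\xi$.

A sample differs on $|Z-t|$ pairs from the unbiased estimator that puts $2d$ on each kept edge. Since $\mathbb E|Z-t|\le\xi n+O(\sqrt n)$ and $|E|\le dn/2$,
$$\mathbb E\|\hat\phi_N-\mathbf A\|^2\le2d^2n/N+8d^2\xi n+O(\sqrt n)\le\delta n$$
for large $n$. For the finitely many smaller $n$, use the identity as the base function. ∎

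### A.2 Extended Related Work (Continued from Section 2.4)

**Overlap and Queries in Random Graphs** Ding, Du and Gong [19] determine the maximal overlap of two independent Erdős–Rényi graphs under relabeling. Their first-moment bound balances $n!$ orderings against the probability of each common edge, as Lemma 1 does. Adaptive edge queries to random graphs are studied in [20]. Proposition 2 supplies the reduction from real-valued predictions to such searches. In particular, it shows that arbitrary subspaces capture asymptotically no more than the best masks when $\alpha\ge1$.

**Neighborhoods as Patches** Applying an ordinary network to ordered neighborhoods is the idea behind [21] and local relational pooling [22]. Theorem 4 realizes this idea with a single global permutation per sample, without duplicating nodes.

**Hyperfinite Graphs** Approximating a hyperfinite graph by the multiplicities of its small components is standard in property testing [23]. The first part of the proof of Theorem 5 uses this argument.

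### A.3 Limitations (Continued from Section 4)

**(1)** The exact law is asymptotic and is proved for even degrees. It does not quantitatively explain the small-graph experiments in [1]. **(2)** Theorem 2 is shown to be sharp only in the stated integer cases. **(3)** The message passing bounds concern adjacency matrix inputs, as used in [1], and do not apply to base models that receive edge lists. **(4)** The reconstruction bounds concern squared error after a linear readout, and do not cover a further output nonlinearity. **(5)** We construct near-optimal distributions, but do not prove that gradient training finds them.
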